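\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sc}{\mathfrak{S}}
\newcommand{\Sk}{\mathfrak{K}}
\newcommand{\Lv}{\mathcal{L}}

\title{Approximating Low-Order Information Contributions\\ by a Game with Polynomially Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the information that many inputs carry about a target be decomposed without visiting every subset of the inputs? The non-negative decomposition of Ay, Polani and Virgo is a Shapley value in a game whose players are all $2^n$ subsets, and even the share of a single input is an average over rankings of all of them. We prove that for large $n$ the shares of the subsets of any fixed size are reproduced, up to any inverse polynomial fraction of the mutual information, by a game whose players are subsets of bounded size. These shares can therefore be approximated in randomised polynomial time, given access to the values of the game. Under a non-degeneracy condition, samples from the distribution suffice. The underlying result is a universality theorem for random linear extensions: the order in which the small subsets appear has almost the same law whatever symmetric partial order is placed on top of sufficiently many levels of the Boolean lattice.
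\end{abstract}

\section{Introduction}

We would like to know how the influence of many variables on a target is divided among the variables and their combinations. The partial information decomposition of \citet{WB} is the usual framework for this question (see \citealp{Liardi} for a review). It meets two obstacles when there are more than two inputs. Its terms cannot all be non-negative if the identity axiom holds \citep{RBOJ}, and their number grows doubly exponentially.

\citet{APV} found a way around the first obstacle. They give each subset $A$ of the inputs, called a \emph{predictor}, a non-negative \emph{information contribution} $I_A$. These contributions sum to the mutual information, are additive over independent systems, and obey an analogue of the identity axiom. They are the Shapley values, in the sense of \citet{FK}, of a game whose players are the predictors.

The second obstacle remains, because each $I_A$ is an average over all maximal chains of a lattice of doubly exponential size. \citet{KVV} point out the computational difficulty and study other values for the same game. The chains are the linear extensions of the Boolean lattice. Their number has been computed up to seven inputs \citep{BC}, and its logarithm was estimated by \citet{SK} and \citet{BT}. Linear extensions can be sampled in time polynomial in the number of elements \citep{BD,Huber}, but here that number is $2^n$. We know of no earlier method that approximates even the contribution of one input in time subexponential in $n$.

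Our problem is thus to find the contributions of all predictors of size at most $k$, for fixed $k$, in time polynomial in $n$. The obvious shortcut is to add the predictors in order of size, in the spirit of the hierarchical decompositions of \citet{Amari} and \citet{PA}. This can move almost all of the information to the wrong predictors (Example~\ref{ex:graded}). In a typical chain consecutive sizes are interleaved, and the probability of each interleaving depends on the number of ways to complete the chain.

We show that the predictors above a bounded size can nevertheless be discarded. For fixed $k$ and $c$ and large $n$, keeping those of size $O(k+c)$ changes the contributions of order at most $k$ by a total of at most $n^{-c}$ times the mutual information (Theorem~\ref{thm:info}). This holds for every joint distribution with finite state sets. It gives a randomised polynomial-time algorithm when the values of the game are available, and an algorithm that needs only samples when the distribution is non-degenerate. If the target has bounded interaction order, these algorithms approximate the entire decomposition (Theorem~\ref{thm:alg}).

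These results follow from a statement about the chains themselves (Theorem~\ref{thm:main}). Its proof has two main steps. In any partial order, the influence of the set of the first $t$ elements on the beginning of a random linear extension has variance $O(1/t)$. This rate is just too slow to compare two different partial orders. We first show that symmetry improves it by a power of $n$ for each level that the chain crosses. We then deform one partial order into another through symmetric ones, and use the improved rate to sum the changes.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:results} states the two approximation theorems. They are proved in Sections~\ref{sec:general} to~\ref{sec:equiv}. Section~\ref{sec:alg} gives the algorithms and Section~\ref{sec:examples} gives examples.

\section{Background: chains of the input lattice}
\label{sec:background}

\subsection{The information contribution}

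Let $X=(X_1,\dots,X_n)$ and $Y$ have finite state sets and joint distribution $p$. Write $V=\{1,\dots,n\}$ and $I=I(X;Y)$. The \emph{input lattice} consists of the non-empty simplicial complexes $\Sc\subseteq 2^V$. Let $p_\Sc$ be the distribution of maximum entropy that agrees with $p$ on $X$ and on $(X_A,Y)$ for all $A\in\Sc$, and put
\[
v(\Sc)=D_{\mathrm{KL}}(p_\Sc\,\|\,p_{\{\emptyset\}}).
\]
The game $v$ is monotone, with $v(\{\emptyset\})=0$ and $v(2^V)=I$. We also give the empty coalition the value $0$.

A maximal chain adds the predictors one at a time, each after all of its subsets. The contribution $I_A$ is the expected increase in $v$ at the step that adds $A$, for a uniformly random maximal chain \citep{APV}.

\subsection{Rankings and the order polytope}

Let $Q$ be a partially ordered set with $N$ elements. A \emph{ranking}, or linear extension, is an order-preserving bijection $\pi:Q\to\{1,\dots,N\}$. We write $e(Q)$ for the number of rankings and $\PP_Q,\E_Q$ for the uniform distribution on them, omitting the subscript when it is clear. Subsets of $Q$ carry the induced order. For $S\subseteq Q$ let $\mathrm{last}(S)$ be the last position occupied by $S$, with $\mathrm{last}(\emptyset)=0$.

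Let $D_t$ be the set of the first $t$ elements. It is a down-set. Given $D_t=D$, the two parts of the ranking are independent uniform rankings of $D$ and $Q\setminus D$. In particular $(D_t)$ is a Markov chain. Let $\tau_i$ exchange the elements in positions $i$ and $i+1$ if they are incomparable, and do nothing otherwise. These moves connect all rankings.

The \emph{order polytope} $O(Q)$ is the set of order-preserving maps $f:Q\to[0,1]$. It has volume $e(Q)/N!$ \citep{Stanley}. A uniform point is obtained by sorting $N$ independent uniform numbers and assigning them according to an independent uniform ranking. Hence $\E[f(z)\mid\pi]=\pi(z)/(N+1)$.

We use three known inequalities.
\begin{enumerate}[(a)]
\item Increasing functions of a uniform point of $O(Q)$ are positively correlated. This is the FKG inequality in continuous form \citep{KR}, which applies because $O(Q)$ is closed under pointwise maxima and minima.
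\item If $M\ge0$ is concave on a convex body in $\mathbb R^q$, then under the uniform distribution $\big(\binom{q+d}{d}\E M^d\big)^{1/d}$ is non-increasing in $d\ge1$ \citep{Berwald}.
\item There is an absolute constant $C$ such that every function $F$ of a ranking satisfies
\[
\Var F\le CN^2\sum_{i<N}\E(F-F\circ\tau_i)^2 .
\]
This is the spectral gap bound that follows from the path couplings of \citet{BD} and \citet{Wilson}.
\end{enumerate}

\section{The truncated game}
\label{sec:results}

Let $\Lv_j$ be the set of predictors of size $j$, which we call a \emph{level}, and let $m_j=\binom nj$. Let $\Sk_K=\Lv_0\cup\dots\cup\Lv_K$. A finite partial order $Q$ is a \emph{symmetric extension} of $\Sk_K$ if
\begin{enumerate}[(i)]
\item $\Sk_K$, ordered by inclusion, is a down-set of $Q$, and $\emptyset$ is the least element of $Q$;
\item every element that covers a set of size less than $K$ belongs to $\Sk_K$;
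\item the action of the permutations of $V$ on $\Sk_K$ extends to an action on $Q$ by automorphisms.
\end{enumerate}
Both $\Sk_K$ and $2^V$ are symmetric extensions. No bound on the size of $Q$ is assumed.

\begin{theorem}
\label{thm:main}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $1\le k\le K\le n^{1/20}$, and let $Q,Q'$ be symmetric extensions of $\Sk_K$. Then the laws of the relative order of $\Sk_k$ in uniform rankings of $Q$ and of $Q'$ differ in total variation by at most
\[
n^{\,k+6-K/12}.
\]
\end{theorem}

Define the \emph{truncated contribution} $I_A^{(K)}$ in the same way as $I_A$, but with a uniform ranking of $\Sk_K$ in place of $2^V$. It is the Faigle--Kern value of $v$ restricted to the players in $\Sk_K$.

\begin{theorem}
\label{thm:info}
Let $n\ge n_0$, $r\ge\max(k+4,12)$ and $24r\le K\le n^{1/20}$. For every joint distribution of $n$ inputs and a target with finite state sets,
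\[
\sum_{|A|\le k}\big|I_A-I_A^{(K)}\big|\le 6\,n^{-r/2}\,I .
\]
\end{theorem}

Throughout the proofs $C$ denotes an absolute constant that may change from line to line, $n$ exceeds a large absolute constant, and $K\le n^{1/20}$. For $1\le j\le K$ we then have
\begin{equation}
\label{eq:ratio}
\frac{n}{2K}\le\frac{m_j}{m_{j-1}}\le n,\qquad b_j:=m_0+\dots+m_j\le2m_j,\qquad \exp(-n^{1/10})\le n^{-10K}.
\end{equation}

\section{Properties of arbitrary rankings}
\label{sec:general}

In this section $Q$ is any partial order with $N$ elements. The first lemma is an instance of the trickle-down method \citep{Kassabov,Oppenheim}, which \citet{LLO} developed for chains in distributive lattices. We include a direct proof of the form that we need.

\begin{lemma}
\label{lem:corr}
If $1\le s\le t\le N$ and $F$ depends only on the sequence of the first $s$ elements, then
\[
\Var\E[F\mid D_t]\le\frac st\Var F .
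\]
\end{lemma}

\begin{proof}
Let $\rho$ be the largest correlation between a function of $D_s$ and a function of $D_{s+1}$, taken to be $0$ if either set is deterministic. By the Markov property it suffices to prove, for $1\le s<N$, that
\begin{equation}
\label{eq:rho}
\rho^2\le\frac{s(N-s-1)}{(s+1)(N-s)}.
\end{equation}
We use induction on $N$. The case $s=N-1$ is trivial. For $N=3$ and $s=1$, one finds $\rho=1/2$ for an antichain and for a two-element chain with an isolated point. In the other cases $D_1$ or $D_2$ is deterministic.

Let $N\ge4$. Reversing the order replaces $s$ by $N-s-1$ and preserves \eqref{eq:rho}, so we may assume $s\le N-3$. We may also assume $\rho>0$. We have $\rho<1$, because a function of $D_s$ that is also a function of $D_{s+1}$ is invariant under every $\tau_i$ and so is constant.

Choose $F(D_s)$ and $G(D_{s+1})$ with mean $0$ and variance $1$ that attain $\rho$. Then $\E[F\mid D_{s+1}]=\rho G$ and $\E[G\mid D_s]=\rho F$. Put $H=\E[G\mid D_{s+2}]$ and $h=\E H^2$, so that $\E[F\mid D_{s+2}]=\rho H$ and $\E FH=\rho h$. Set
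\[
\alpha=\frac{s}{2(s+1)},\qquad \beta=\frac{N-s-2}{2(N-s-1)}.
\]
Condition on $D_{s+2}$, apply the induction hypothesis to $F$ and $G$, and average using Cauchy--Schwarz. This gives
\[
\rho^2(1-h)^2\le\alpha\,(1-\rho^2h)(1-h).
\]
Do the same for $G$ and $H$, conditioning on $D_s$. Since $\E(\E[H\mid D_s])^2\ge(\E FH)^2=\rho^2h^2$, we get
\[
h^2(1-\rho^2)^2\le\beta\,(1-\rho^2)(h-\rho^2h^2).
\]
The second inequality gives $h(1-\rho^2)\le\beta(1-\rho^2h)$, that is, $1-h\ge(1-\beta)(1-\rho^2h)>0$. The first then gives $\rho^2\le\alpha/(1-\beta)$, which is \eqref{eq:rho}.
\end{proof}

\begin{lemma}
\label{lem:poincare}
If $F$ depends only on the sequence of the first $a$ elements, then
\[
\Var F\le Ca^2\sum_{i\le a,\ i<N}\E(F-F\circ\tau_i)^2 .
\]
\end{lemma}

\begin{proof}
If $N\le2a$ this is (c). Otherwise Lemma~\ref{lem:corr} gives $\Var F\le2\,\E\Var(F\mid D_{2a})$, and we apply (c) to the partial order $D_{2a}$.
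\end{proof}

The next lemma is a standard kind of consequence of the FKG inequality. Part III is a form of the inequality of \citet{Fishburn}.

\begin{lemma}
\label{lem:fkg}
Let $S\subseteq Q$.
\begin{enumerate}[I.]
\item For every down-set $J$,
\[
\frac{\E_{Q\setminus J}\,\mathrm{last}(S\setminus J)}{N-|J|+1}\le\frac{\E_Q\,\mathrm{last}(S)}{N+1}.
\]
\item If $\mu\ge\E\,\mathrm{last}(S)$ is a positive integer, then $\PP(\mathrm{last}(S)>2i\mu)\le2^{-i}$ for all integers $i\ge0$.
\item For $s\le N$, adding a new maximal element to $Q$ changes the law of the sequence of the first $s$ elements by at most $s/(N+1)$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Project the uniform distribution on $O(Q)$ to $O(Q\setminus J)$. The resulting density is increasing, since raising the other coordinates leaves more room for those in $J$. By (a), the mean of $\max_{S\setminus J}f$ is at least as large on $O(Q)$ as on $O(Q\setminus J)$. This proves I.

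By I, given any first $2i\mu$ elements that do not exhaust $S$, the expected number of further steps needed is at most $\mu$. Markov's inequality and induction on $i$ give II.

For III, let $S$ be the set below the new element. A ranking of $Q$ admits $N+1-\mathrm{last}(S)$ insertions of that element. The probability of an initial sequence with underlying set $J\subseteq Q$, where $|J|=s$, is therefore multiplied by
\[
\frac{N-s+1-\E_{Q\setminus J}\,\mathrm{last}(S\setminus J)}{N+1-\E_Q\,\mathrm{last}(S)}\ \ge\ \frac{N-s+1}{N+1},
\]
where we used I.
\end{proof}

\section{The positions of the predictors}

From now on $Q$ is a symmetric extension of $\Sk_K$ with $N$ elements. For a predictor $A$, write $\PP^A,\E^A$ for a uniform ranking of $Q\setminus\{A\}$. Let $\ell_A$ be the position of the last element below $A$, or $0$ if there is none. Let $u_A$ be the position of the first element above $A$, or $N$ if there is none. Then $A$ can be inserted after position $i$ exactly when $\ell_A\le i<u_A$.

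The first identity below also follows from the recurrence of \citet{EHS}. Our use of (b) to compare volumes of projections follows an idea from convex geometry \citep{GHP}. See \citet{AK} for related estimates on the intervals $[L_A,U_A]$ that appear in the proof.

\begin{lemma}
\label{lem:pos}
Let $1\le j\le K$ and $A\in\Lv_j$.
\begin{enumerate}[I.]
\item $e(Q\setminus\{A\})=e(Q)/m_j$ and $\E^A\ell_A=b_{j-1}$.
\item $\E\,\pi(A)\le8m_j$.
\item If $j<K$, then $\PP^A(u_A\le T)\le3n(3T/m_j)^j$ for all $T\ge0$.
\item If $j\ge4$, then $\PP(\pi(A)\le m_{j-3})\le n^{-7j/4}$.
\item $\PP(\Sk_{j-1}\not\subseteq D_{m_j})\le\exp(-n^{1/10})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B\subset B'$ have sizes $i$ and $i+1\le K$. Consider the rankings of $Q$ in which $B$ immediately precedes $B'$. Deleting $B$ identifies them with the rankings of $Q\setminus\{B\}$ in which $B'$ is the first element above $B$. Deleting $B'$ identifies them with the rankings of $Q\setminus\{B'\}$ in which $B$ is the last element below $B'$. Under these identifications $u_B=\ell_{B'}$.

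All such pairs are equivalent by symmetry. Hence $u_B$ under $\PP^B$ has the law of $\ell_{B'}$ under $\PP^{B'}$, and
\[
\frac{e(Q\setminus\{B\})}{e(Q\setminus\{B'\})}=\frac{n-i}{i+1}.
\]
Since $e(Q\setminus\{\emptyset\})=e(Q)$, the first identity follows. Counting insertions gives $\E^B(u_B-\ell_B)=m_i$. By induction $\E^A\ell_A=b_{j-1}$ and $\E^Au_A=b_j$. This proves I.

On the order polytope, let $L_A$ be the largest coordinate below $A$ and $U_A$ the smallest above it, with $U_A=1$ if there is none. Both $U_A$ and $W_A=U_A-L_A$ are concave. For $S\subseteq\Lv_j$, the uniform distribution on $O(Q)$ projects to a density proportional to $\prod_{B\in S}W_B$ on $O(Q\setminus S)$. By the above, $\E^AU_A=b_j/N$ and $\E^AW_A=m_j/N$. So (b) gives
\[
\E\,\pi(A)\le(N+1)\E U_A\le\frac{(N+1)\E^AU_A^2}{\E^AW_A}\le\frac{2b_j^2}{m_j}\le8m_j,
\]
which is II.

Next we show that for $S\subseteq\Lv_j$ with $|S|=d\ge1$,
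\begin{equation}
\label{eq:delete}
Z:=\frac{e(Q)}{e(Q\setminus S)}\ge\Big(\frac{m_j}{3}\Big)^d .
\end{equation}
The function $M=(\prod_{B\in S}W_B)^{1/d}$ is concave on $O(Q\setminus S)$, and
\[
\binom Nd\E_{Q\setminus S}M^d=\frac Z{d!},\qquad
\binom{N+1}{d+1}\E_{Q\setminus S}M^{d+1}=\frac Z{d!}\cdot\frac{N+1}{d+1}\,\E_QM .
\]
Thus (b) gives $(Z/d!)^{1/d}\ge(N+1)\E_QM/(d+1)$. Also $\E_Q[1/W_B]=N/m_j$, so Jensen's inequality gives $\E_QM\ge\exp\E_Q\log M\ge m_j/N$. Now \eqref{eq:delete} follows from $(d+1)^d\le3^dd!$.

A ranking is determined by the positions of some of its elements and the relative order of the rest. If $u_A\le T$, then for one of the at most $n$ sets $B$ covering $A$, the $j$ other sets covered by $B$ lie in the first $T$ positions. Let $S$ consist of these sets and $A$. For a given $B$ the probability is at most $T^je(Q\setminus S)/e(Q\setminus\{A\})$, and \eqref{eq:delete} gives III.

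In the same way, using the $j$ sets covered by $A$,
\[
\PP(\pi(A)\le m_{j-3})\le(3m_{j-3}/m_{j-1})^j\le(12K^2/n^2)^j,
\]
which gives IV. Finally, by II and Lemma~\ref{lem:fkg}, each set of size $j-1$ comes after position $m_j$ with probability at most $2^{1-n/(32K)}$. A union bound gives V.
\end{proof}

Combining IV and V, we obtain for $4\le r\le K$
\begin{equation}
\label{eq:separate}
\PP\big(\text{all sets of size $r-4$ precede all sets of size $r$}\big)\ge1-n^{-r/2}.
\end{equation}

\section{Symmetric statistics along a chain}

Fix $1\le j_0<K$ and put $s_0=m_{j_0}$. Let $g$ be a function of the sequence of the first $s_0$ elements, with values in $[0,1]$, that is invariant under permutations of $V$. For a down-set $D$ with at least $s_0$ elements, for $q\ge s_0$ and for $j\geq j_0$, define
\[
\Phi(D)=\E_D\,g,\qquad \nu(q)=\Var\Phi(D_q),\qquad \omega_j=m_j\,\nu(m_j).
\]
By Lemma~\ref{lem:corr}, $q\,\nu(q)$ is non-increasing. The main step of the paper is to show that it falls by a power of $n$ per level, down to a small error.

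\begin{lemma}
\label{lem:decay}
For $j_0\le j<K$ we have $\omega_j\le s_0^2\,n^{2-j/6}$.
\end{lemma}

The idea is to apply Lemma~\ref{lem:corr} a second time, to the effect on $\Phi$ of adding one predictor. After rescaling, this effect becomes nearly constant as the chain crosses a level. By symmetry the constant is the same for all predictors of the level. It must then nearly vanish, since the increments of $\Phi(D_q)$ have mean zero.

\begin{proof}
For $j=j_0$ we have $\omega_j\le s_0$ and $s_0\ge(n/K)^{j}$, which suffices. Now let $j>j_0$, write $m=m_j$, and choose the times
\[
a=\lceil mn^{-4/5}\rceil,\quad s_*=\lceil mn^{-1/2}\rceil,\quad t=\lceil mn^{-1/4}\rceil,\quad T=\lceil mn^{-1/5}\rceil .
\]
They lie between $m_{j-1}$ and $m$, and each is at least four times the preceding one. For $A\in\Lv_j$, Lemmas~\ref{lem:fkg} and~\ref{lem:pos} give
\begin{equation}
\label{eq:errors}
\delta:=\PP^A(\ell_A>a)\le\exp(-n^{1/10}),\qquad
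\varepsilon:=\PP^A(u_A\le T)\le3n^{1-j/6}.
\end{equation}
For the first bound we used $a/(2b_{j-1})\ge n^{3/20}/8$.

Put $\Delta_q=\Phi(D_{q+1})-\Phi(D_q)$. Since $\Phi(D_{q+1})=\E[\Phi(D_q)\mid D_{q+1}]$, and by part III of Lemma~\ref{lem:fkg},
\begin{equation}
\label{eq:increments}
\E\Delta_q=0,\qquad \E\Delta_q^2=\nu(q)-\nu(q+1),\qquad |\Delta_q|\le\frac{s_0}{q+1}.
\end{equation}
Summing the middle identity, we can choose $s$ with $s_*\le s<2s_*$ and
\begin{equation}
\label{eq:choice}
\E\Delta_s^2\le\nu(s_*)/s_*\le\omega_{j-1}/s_*^2 .
\end{equation}

\emph{Step 1: the effect of adding one predictor.}
Call a down-set $D$ of $Q$ \emph{ready} for $A$ if $A\notin D$ and $D\cup\{A\}$ is a down-set. Under $\PP^A$, the set $D_q$ is ready exactly when $\ell_A\le q<u_A$. For ready $D$ of size $q\ge s_0$, define
\[
c_A(D)=(q+1-\E_D\ell_A)\big(\Phi(D\cup\{A\})-\Phi(D)\big),
\]
and put $c_A(D)=0$ for all other sets. By \eqref{eq:increments}, $|c_A|\le s_0$.

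Let $z_{q+1}$ be the element in position $q+1$. Rankings of $Q$ with $z_{q+1}=A$ correspond to rankings of $Q\setminus\{A\}$ in which $D_q$ is ready. By part I of Lemma~\ref{lem:pos}, every permutation-invariant function $F$ therefore satisfies
\begin{equation}
\label{eq:cavity}
\E\big[F(z_{q+1},D_q);\,z_{q+1}\in\Lv_j\big]=\E^A\big[F(A,D_q);\,D_q\text{ ready}\big].
\end{equation}
With \eqref{eq:choice} this gives $\E^Ac_A(D_s)^2\le(s+1)^2\E\Delta_s^2\le4\omega_{j-1}$.

Let $\bar c=\E^Ac_A(D_s)$, which does not depend on $A$. Lemma~\ref{lem:corr}, applied to $Q\setminus\{A\}$, yields
\begin{equation}
\label{eq:first}
\E^A\big(\E^A[c_A(D_s)\mid D_t]-\bar c\big)^2\le\frac{4s}{t}\,\omega_{j-1}\le Cn^{-1/4}\omega_{j-1}.
\end{equation}

\emph{Step 2: comparing the times $s$ and $t$.}
A ranking of a ready set $D$ of size $q$ admits $q+1-\ell_A$ insertions of $A$. Let $\xi$ be the sum of the changes in $g$ over all these insertions. Only insertions into the first $s_0$ positions matter, so $\xi$ is a function of the first $s_0$ elements, and it vanishes if $\ell_A\ge s_0$. Summing over insertions gives
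\[
c_A(D)=\E_D\,\xi-\Cov_D(g,\ell_A).
\]
In a ranking of a down-set that misses a proper subset of $A$, put $\ell_A=\infty$. Let $\ell_A^*=\min(\ell_A,a)$, a function of the first $a$ elements. For down-sets $D\not\ni A$ of size at least $a$, let $c_A^*(D)=\E_D\xi-\Cov_D(g,\ell_A^*)$. This vanishes if $D$ is not ready, so in all cases
\[
|c_A(D)-c_A^*(D)|\le|D|\,\PP_D(\ell_A>a).
\]
For any down-set $D$ of size $t$, define
\[
\kappa_A(D)=\Cov_D\big(\Phi(D_s),\ell_A^*\big).
\]
If $D$ is ready, the law of total covariance gives $c_A^*(D)=\E_Dc_A^*(D_s)-\kappa_A(D)$. Hence
\begin{equation}
\label{eq:total}
\big|c_A(D)-\E_Dc_A(D_s)+\kappa_A(D)\big|\le2t\,\PP_D(\ell_A>a).
\end{equation}

\emph{Step 3: the covariance term.}
We bound all the $\kappa_A$ together. Fix a down-set $D$ of size $t$ and real numbers $\alpha_A$ with $\sum_{A\in\Lv_j}\alpha_A^2=1$, and let $F=\sum_A\alpha_A\ell_A^*$.

The move $\tau_i$ changes $\ell_A^*$ by at most one, and only if $\ell_A\in\{i,i+1\}$. For each $i$ there are at most $2n$ such sets $A$, and each $A$ occurs for at most two values of $i$. Thus $\sum_i(F-F\circ\tau_i)^2\le4n$. Lemmas~\ref{lem:corr} and~\ref{lem:poincare}, applied to $D$, give
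\[
\Var_D\E_D[F\mid D_s]\le Cna^3/s .
\]
Now $\sum_A\alpha_A\kappa_A(D)=\Cov_D(\Phi(D_s),\E_D[F\mid D_s])$. Applying Cauchy--Schwarz and maximising over $\alpha$, we find
\[
\sum_{A\in\Lv_j}\kappa_A(D)^2\le\frac{Cna^3}{s}\Var_D\Phi(D_s).
\]
Average over $D=D_t$. By symmetry and $\nu(s)\le\omega_{j-1}/s$,
\[
\E\,\kappa_A(D_t)^2\le\frac{Cna^3}{ms^2}\,\omega_{j-1}.
\]
Let $\mathcal G=\{\ell_A\le t,\ u_A>T\}$. A ranking of $Q\setminus\{A\}$ in $\mathcal G$ admits at least $T/2$ insertions of $A$ that leave $D_t$ unchanged. Therefore
\begin{equation}
\label{eq:second}
\E^A[\kappa_A(D_t)^2;\mathcal G]\le\frac{2m}{T}\,\E\,\kappa_A(D_t)^2\le\frac{Cna^3}{Ts^2}\,\omega_{j-1}\le Cn^{-1/5}\omega_{j-1}.
\end{equation}

On $\mathcal G$ we combine \eqref{eq:first}, \eqref{eq:total} and \eqref{eq:second}. Its complement has probability at most $\delta+\varepsilon$, and there we use $|c_A-\bar c|\le2s_0$. Since $s_0\le t$, the result is
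\begin{equation}
\label{eq:nearconstant}
\E^A\big(c_A(D_t)-\bar c\big)^2\le C\mathcal E,\qquad
\mathcal E:=n^{-1/5}\omega_{j-1}+s_0^2\varepsilon+t^2\delta .
\end{equation}

\emph{Step 4: removing the constant.}
For a ranking of $Q$, let $\mathcal H$ be the event that $z_{t+1}$ is a set $A\in\Lv_j$ with $\E_{D_t}\ell_A\le t/2$. For ready $D$ of size $t$ we have $\E_D\ell_A\le a+t\,\PP_D(\ell_A>a)$. So \eqref{eq:cavity} and Markov's inequality give $\PP(\mathcal H^c)\le\varepsilon+5\delta$.

Put $\lambda=t/(t+1-\E_{D_t}\ell_A)$ on $\mathcal H$ and $\lambda=1$ elsewhere, and let $Z=t\Delta_t/\lambda$. Then $1\le\lambda\le2$ and $|Z|\le s_0$, and $Z=c_{z_{t+1}}(D_t)$ on $\mathcal H$. By \eqref{eq:cavity} and \eqref{eq:nearconstant}, $\E(Z-\bar c)^2\le C\mathcal E$. But $\E[\lambda Z]=t\,\E\Delta_t=0$, so
\[
t^2\,\E\Delta_t^2\le2\,\E[\lambda Z^2]\le2\,\E[\lambda(Z-\bar c)^2]\le C\mathcal E .
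\]
Lemma~\ref{lem:corr} gives $\nu(t+1)\le t\nu(t)/(t+1)$, that is, $\nu(t)\le(t+1)\E\Delta_t^2$. Hence $\omega_j\le t\nu(t)\le C\mathcal E$. By \eqref{eq:ratio}, \eqref{eq:errors} and the induction hypothesis,
\[
\omega_j\le C\big(n^{-1/30}+n^{-1}\big)\,s_0^2\,n^{2-j/6},
\]
and the factor in front is at most $1$ for large $n$.
\end{proof}

\section{Comparison of the full and truncated games}
\label{sec:equiv}

Theorem~\ref{thm:main} is trivial unless $K>12(k+6)$, which we assume in its proof. Both laws are invariant under permutations of $V$, so their distance is attained on an invariant event. Let $G$ be the indicator of such an event. It depends only on the relative order of $\Sk_k$.

\begin{lemma}
\label{lem:cov}
Let $\Pi=\sum_{A\in\Lv_K}\pi(A)$. In every symmetric extension of $\Sk_K$,
\[
|\Cov(G,\Pi)|\le C\,m_K\,n^{k+21/4-K/12}.
\]
\end{lemma}

\begin{proof}
Take $j_0=k+1$ and $g=G\cdot\mathbf 1\{\Sk_k\subseteq D_{s_0}\}$. By Lemma~\ref{lem:pos}, $\PP(g\ne G)\le\exp(-n^{1/10})$. In this proof put $t=m_{K-3}$ and $T=nm_K$, and let
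\[
\Pi^*=\sum_{A\in\Lv_K}\min\big(\max(\pi(A),t),T\big).
\]
Parts II and IV of Lemma~\ref{lem:pos} and part II of Lemma~\ref{lem:fkg} give
\[
\E|\Pi-\Pi^*|\le m_K\big(t\,n^{-7K/4}+Cm_K2^{-n/16}\big).
\]
Since $0\le\Pi^*\le m_KT$, it follows that $|\Cov(G,\Pi)-\Cov(g,\Pi^*)|\le m_Kn^{-K/2}$.

The variable $\Pi^*$ is a function of $(D_q)_{q\ge t}$, so $\Cov(g,\Pi^*)=\Cov(\Phi(D_t),\Pi^*)$ by the Markov property. It also depends only on the first $T$ elements, and each $\tau_i$ changes it by at most one. So $\Var\Pi^*\le CT^3$ by Lemma~\ref{lem:poincare}. Using $T/t\le n^4$ and Lemma~\ref{lem:decay},
\[
|\Cov(g,\Pi^*)|\le CT\sqrt{\omega_{K-3}\,T/t}\le C\,m_K\,n^3\,s_0\,n^{1-(K-3)/12}.
\]
The claim follows from $s_0\le n^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Placing a chain above all of $Q$ gives another symmetric extension and does not change the law of the order of $\Sk_k$. We may therefore assume that $Q$ and $Q'$ have the same size $N_0$, as large as we like.

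Form $Q_R$ by adding, for each $A\in\Lv_K$, a set of $R$ new maximal elements that cover only $A$. This is a symmetric extension with $N_R=N_0+Rm_K$ elements, and we write $\E_R$ for the corresponding expectation. The uniform distribution on $O(Q_R)$ projects to a density on $O(Q)$ proportional to $w^R$, where $w=\prod_{A\in\Lv_K}(1-f(A))$. Thus
\[
\E_{R+1}G-\E_RG=\Cov_R(G,w)/\E_Rw .
\]
Let $\Sigma=\sum_{A\in\Lv_K}f(A)$. Then $|w-1+\Sigma|\le\Sigma^2$ and $\Cov_R(G,\Sigma)=\Cov_R(G,\Pi)/(N_R+1)$. Moreover
\[
\E_Rf(A)^2=\frac{\E_R[\pi(A)(\pi(A)+1)]}{(N_R+1)(N_R+2)}\le\frac{Cm_K^2}{N_R^2}
\]
by part II of Lemmas~\ref{lem:fkg} and~\ref{lem:pos}. For large $N_0$ we have $\E_Rw\ge1/2$, and Lemma~\ref{lem:cov} gives
\[
|\E_{R+1}G-\E_RG|\le C\,\frac{m_K}{N_R}\,n^{k+21/4-K/12}+\frac{Cm_K^4}{N_R^2}.
\]
Sum over $R<R_*:=n^{3K}N_0$. The sum of $m_K/N_R$ is at most $5K\log n$, and the sum of the last terms tends to $0$ as $N_0\to\infty$. For large $N_0$ we obtain
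\begin{equation}
\label{eq:path}
|\E_{R_*}G-\E_QG|\le\tfrac14\,n^{k+6-K/12}.
\end{equation}

It remains to see that $Q_{R_*}$ hardly depends on $Q$. Let $Q^\circ$ consist only of $\Sk_K$ and the $R_*m_K$ added elements. Take independent uniform points of $O(Q^\circ)$ and $O(Q\setminus\Sk_K)$. Conditioned on being compatible, they form a uniform point of $O(Q_{R_*})$. They are compatible whenever all coordinates of the second point exceed $\Sigma$. By part II of Lemma~\ref{lem:pos}, this fails with probability at most
\[
N_0\,\E_{Q^\circ}\Sigma\le\frac{8N_0m_K^2}{R_*m_K}\le8n^{-2K}.
\]
With \eqref{eq:path} this gives $|\E_QG-\E_{Q^\circ}G|\le\frac12n^{k+6-K/12}$. The same bound holds for $Q'$, with the same $Q^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
For a ranking $\sigma$ of $\Sk_r$, let $\psi(\sigma)$ be the vector of increases in $v$ at the steps of $\sigma$ that add the sets of size at most $k$. It is non-negative and its entries sum to at most $I$.

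Let $\sigma$ be induced by a uniform ranking of $2^V$ or of $\Sk_K$. On the event in \eqref{eq:separate}, no set of size $r$ or more precedes a set of size at most $k$. Then $\psi(\sigma)$ is also the vector of increases along the whole ranking. So in the $\ell^1$ norm, $\E\psi(\sigma)$ is within $2n^{-r/2}I$ of $(I_A)_{|A|\le k}$ in the first case, and of $(I_A^{(K)})_{|A|\le k}$ in the second.

By Theorem~\ref{thm:main}, the two laws of $\sigma$ are within $n^{r+6-K/12}\le n^{-r/2}$ in total variation. The two values of $\E\psi(\sigma)$ therefore differ by at most $2n^{-r/2}I$.
\end{proof}

\section{Computing the information contribution}
\label{sec:alg}

We call $p$ \emph{$\eta$-non-degenerate} if two conditions hold. First, given all the other inputs and the target, each input takes each of its values with probability at least $\eta$. Second, $\E\min_yp(y\mid X)\ge\eta$. The inputs need not be independent. We say that the target has \emph{interaction order at most $d$} if $v(\Sk_d)=I$.

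\begin{theorem}
\label{thm:alg}
Fix positive integers $k,c,d$ and a number $\eta>0$. There are randomised algorithms that run in time polynomial in $n$ and do the following with probability at least $1-n^{-c}$.
\begin{enumerate}[I.]
\item Given an oracle for $v$, the first returns numbers $\hat I_A$ with $\sum_{|A|\le k}|\hat I_A-I_A|\le n^{-c}I$. It takes time $n^{O(k+c)}$ for large $n$ and queries only complexes of dimension $O(k+c)$.
\item Given only independent samples from an $\eta$-non-degenerate distribution, the second returns numbers $\hat I_A$ with $\sum_{|A|\le k}|\hat I_A-I_A|\le n^{-c}$.
\item If the target has interaction order at most $d$, both guarantees can be met with the sum taken over all $2^n$ predictors, all but polynomially many estimates being zero.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $n$ is large, since for bounded $n$ we can work on the full lattice.

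For I, take $r=k+2c+12$ and $K=24r$. Draw $M$ independent rankings of $\Sk_K$ with the algorithm of \citet{BD}, and average the vectors $\psi(\sigma)$ from the preceding proof. The sampler takes time polynomial in $n^K$ and in the logarithm of the inverse of its total variation error, so that error can be made negligible. The bias in $\ell^1$ is at most $6n^{-r/2}I$. Since $\|\psi\|_2\le I$, the expected $\ell^1$ deviation from the mean is at most $I\sqrt{b_k/M}$. By Markov's inequality, $M=n^{O(k+c)}$ suffices.

For II we simulate the oracle. All queries are subcomplexes $\Sc$ of $\Sk_r$. The distribution $p_\Sc$ is the reverse information projection of $p$ onto the corresponding exponential family \citep{APV}, in which the law of $X$ is unconstrained. Hence
\[
v(\Sc)=H(Y)-\min_h\mathcal R(h),\qquad
\mathcal R(h)=\E\Big[\log\sum_y\exp h_y(X)-h_Y(X)\Big],
\]
where $h_y(x)=\sum_{A\in\Sc}\theta_{y,A}(x_A)$. Non-degeneracy implies that $p$ has full support, so the minimum is attained, and that all state sets have size at most $1/\eta$. Choose a reference state $0$ for each variable. We may require that $h_0=0$, and that $\theta_{y,A}(x_A)=0$ whenever a coordinate of $x_A$ is $0$.

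We claim that the coefficients of a minimiser are polynomially bounded. Let $\mu(x)$ be the probability distribution proportional to $\min_yp(x,y)$. At each $x$, the loss of the state with the smallest $h_y(x)$ is at least $\max_y|h_y(x)|$. Since $\mathcal R(h)\le\mathcal R(0)\le\log(1/\eta)$, we get $\E_\mu|h_y|\le\eta^{-1}\log(1/\eta)$.

Changing one input changes $\mu(x)$ by a factor of at most $1/\eta$. So under $\mu$ each value of $X_A$ has conditional probability at least $\eta^{2|A|}$ given the other inputs. For each such value $z$,
\[
\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,h_y(z_B,0_{A\setminus B},x_{V\setminus A})
=\sum_{A'\in\Sc,\ A'\supseteq A}\theta_{y,A'}(z,x_{A'\setminus A}).
\]
The $\mu$-mean of the absolute value of the left side is at most a constant $C_0$ depending on $r$ and $\eta$. Downward induction on $|A|$ gives $|\theta_{y,A}(z)|\le C_0(2n)^{r-|A|}$, as claimed.

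We are thus minimising the mean of a convex loss over a box, where the dimension, the diameter, the loss and its gradient are all polynomially bounded. Projected stochastic gradient descent with $M'$ samples has expected excess loss $\mathrm{poly}(n)/\sqrt{M'}$ \citep{NJLS}. The loss of its output can be estimated from fresh samples. This gives $\min\mathcal R$ with any prescribed inverse polynomial error and failure probability. The term $H(Y)$ cancels in $\psi$, and $I\le\log(1/\eta)$. Part II now follows from part I, run with $c+1$, by a union bound over the queries.

For III, enlarge $k$ so that $k\ge\max(d+3,2c+2)$. By \eqref{eq:separate}, with probability at least $1-n^{-(k+1)/2}$ the chain contains $\Sk_d$ before any set of size greater than $k$ appears. From then on $v$ is constant. Hence $\sum_{|A|>k}I_A\le n^{-(k+1)/2}I$. We return zero for these predictors and apply I or II with $c+1$.
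\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}
\label{ex:graded}
Adding the predictors in order of size gives a different answer. Let $Y$ be a uniform bit and $X_1=Y$. For each pair $2\le i<j\le n$, take a fresh uniform bit $R_{ij}$, include it in $X_i$, and include $R_{ij}\oplus Y$ in $X_j$. Then $v(\Sc)=I$ if $\Sc$ contains $\{1\}$ or any pair, and $v(\Sc)=0$ otherwise. Every chain that is ordered by size assigns all of the information to $\{1\}$.

In contrast, $I_{\{1\}}=O(n^{-1/3})\,I$. To see this, suppose that $q$ singletons and no pairs have been added. By Lemmas~\ref{lem:fkg} and~\ref{lem:pos}, each of the $\binom q2$ available pairs has expected waiting time at most $8m_2$. An available element can always be moved one step earlier, so the probabilities of its waiting times are non-increasing. It therefore comes next with probability at least $1/(16m_2)$. Once $q\ge n^{2/3}$, the next element is a pair with probability at least a constant times $n^{-2/3}$. So on average $O(n^{2/3})$ singletons precede the first pair, and by symmetry $\{1\}$ is among them with probability $O(n^{-1/3})$.
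\end{example}

\begin{example}
A stochastic neuron. Let the inputs be independent uniform signs, and let $p(y\mid x)\propto\exp(y\,\varphi(x))$ for $y=\pm1$, where $\varphi$ is a polynomial of fixed degree $d$. Suppose that $\E\varphi(X)^2$, and the change in $\varphi$ caused by flipping one input, are bounded by constants. The distribution is then $\eta$-non-degenerate for a constant $\eta$, and the target has interaction order at most $d$. By Theorem~\ref{thm:alg}, the whole decomposition can be estimated from samples in polynomial time, to any inverse polynomial total error, without knowledge of $\varphi$.
\end{example}

\section{Discussion}

The definition of the information contribution involves every predictor, but for many inputs its low-order terms depend very little on the predictors of high order. Theorem~\ref{thm:main} says more than that these can be deleted. They can be replaced by any symmetric system of players and precedence constraints, with almost no effect on the order in which the small predictors enter. This gives the uniform weighting of chains a robustness that complements its axiomatic justification by \citet{FK}.

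Theorem~\ref{thm:info} and part I of Theorem~\ref{thm:alg} use only the monotonicity of $v$. They therefore apply to the Faigle--Kern value of every monotone game on the input lattice, the setting studied by \citet{KVV}.

Our results are asymptotic. We have not optimised the constants, and the truncation order and the threshold $n_0$ that the proofs require are far too large for practical use. The smallest truncation order that achieves a given accuracy remains to be found. We also give no efficient method for the contributions of large predictors when the interaction order is unbounded.

\end{document}
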